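# Forming virus-resistant networks at low infection rates: an unbounded Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Virus Spread-Performance-Cost (VSPC) game of Trajanovski *et al.*, each of $N$ players pays $\alpha$ per installed link, $\gamma$ times its sum of hopcounts, and its probability of being infected. The results known for this game suggest that its best Nash Equilibrium is close to optimal. We determine for which fixed effective infection rates $\tau$ this holds, up to a constant factor, for all weights $\alpha$ and $\gamma$ as $N\to\infty$.

In this article, we (1) prove that the Price of Stability (PoS) is bounded in this sense if and only if $\tau>1/2$, (2) show that, for $\gamma=1/(N\ln N)$ and $\alpha\le\gamma/2$, it is $\Omega(\sqrt{\ln N})$ if $\tau\le1/2$ and $\Omega(\ln N/\ln\ln N)$ if $\tau<\sqrt2/3$, and (3) give matching upper bounds in two ranges. The first order is the worst possible for $(2+\sqrt5)^{-1/2}<\tau\le1/2$ and $\gamma\ge N^{-3}$. The second is the worst possible over all weights for every sufficiently small $\tau$.

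## I. Introduction

An operator of a peer-to-peer or overlay network can seldom dictate its topology. It can recommend one, but the recommendation lasts only if no host gains by changing its own links. The Price of Stability measures the resulting loss by comparing the best Nash Equilibrium with the optimal network. When hosts care only about link costs and hopcounts, this ratio is at most $4/3$ [3].

Trajanovski, Kuipers, Hayel, Altman and Van Mieghem [1] added the risk of infection to these objectives. For sufficiently high $\tau$, they obtained $\text{PoS}=1$ whenever $\alpha\ge2\gamma-\frac{2}{\tau(N-1)}$. In the limit $\gamma\to0$, they obtained $\text{PoS}=1$ for both high and low $\tau$. They concluded that the PoS is generally low, so that a little coordination is likely to be enough.

We show how far this conclusion extends. Against a weak virus, a designer can let one host become infected and use it as a shortcut between large, nearly healthy parts of the network. That host has almost nothing left to lose. If links are cheap, it prefers to connect to everybody, which exposes everybody. Our main contributions, for fixed $\tau$ and large $N$, are as follows:

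- For $\gamma=1/(N\ln N)$ and $\alpha\le\gamma/2$, *every* Nash Equilibrium exceeds the optimum by a factor $\Omega(\sqrt{\ln N})$ if $\tau\le1/2$, and by a factor $\Omega(\ln N/\ln\ln N)$ if $\tau<\sqrt2/3$. These weights satisfy the inequality above, so the assumption of high $\tau$ in [1, Theorem 5] cannot be dropped.
- For $\tau>1/2$, the PoS is bounded by a constant that depends only on $\tau$.
- We prove $\text{PoS}=O(\sqrt{\ln N})$ for $\tau_H<\tau\le1/2$ and $\gamma\ge N^{-3}$, where $\tau_H=(2+\sqrt5)^{-1/2}\approx0.486$.
- We prove $\text{PoS}=O(\ln N/\ln\ln N)$ for every sufficiently small $\tau$. The equilibria behind this bound are virus-free trees of logarithmic diameter, in which any player that reduces its sum of hopcounts starts an outbreak at its own node.

Section II specifies the models, and Section III contains the analysis, which is summarized in Theorem 6. Section IV discusses related work and Section V concludes.

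## II. Models and problem statements

### A. Virus-spread model

We use the SIS NIMFA model [4]. Let $A$ be the adjacency matrix of the network and $\lambda_1$ its largest eigenvalue, and put
$$f(s)=\frac{\tau s}{1+\tau s},\qquad \lambda=\frac1\tau .$$
The vector $v$ of metastable infection probabilities is the largest solution of $v=f(Av)$, where $f$ acts entrywise. A graph is *supercritical* if $\lambda_1>\lambda$. On a connected graph, $v$ is positive if the graph is supercritical and zero otherwise [4], [5].

The function $f$ is increasing, strictly concave and subadditive. With $\kappa=f'(10)<1$, we have
$$f(s+\delta)\ge f(s)+\kappa\delta\qquad(s,\delta\ge0,\ s+\delta\le10).\tag{1}$$

### B. Game-formation model

Player $i$ chooses $k_i$ other nodes and installs links to them. It *owns* these links, but everybody can use them. Its cost is
$$J_i=\alpha k_i+\gamma\sum_j h(i,j)+v_i,$$
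where $\alpha\ge0$, $\gamma>0$, and the hopcount $h(i,j)$ is infinite for disconnected nodes. In a (pure) Nash Equilibrium, no player can lower its cost by replacing its set of links with any other set. In particular, equilibria are connected.

The social cost is $J=\sum_iJ_i$. Its minimum $J^*$ satisfies
$$J^*\ge\alpha(N-1)+\gamma N(N-1),\tag{2}$$
and $\text{PoS}=J(\text{best NE})/J^*$.

Throughout, $\tau$ is fixed and $N$ is sufficiently large in terms of $\tau$. Constants may depend on $\tau$, but not on $N$, $\alpha$ or $\gamma$.

## III. The Price of Stability of the VSPC game

### A. Bounds on the infection probabilities

We start with a standard comparison principle. The vector $b$ represents infection supplied from outside the graph.

**Lemma 1.** *Let $b\ge0$ and $0\le u\le f(Au+b)$. Then $u\le w$ for the largest solution of $w=f(Aw+b)$, and also for every positive $w$ with $w\ge f(Aw+b)$.*

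*Proof.* The iterates of $w\mapsto f(Aw+b)$ from the all-one vector decrease to the largest solution and stay above $u$. For the second claim, suppose that $\theta=\max_j u_j/w_j>1$ is attained at $i$. Then
$$u_i\le f(\theta(Aw+b)_i)<\theta f((Aw+b)_i)\le u_i,$$
a contradiction. ∎

In particular, adding nodes or links never lowers an infection probability (compare [1, Lemma 1]). Let $D=\lfloor\lambda^2\rfloor$.

**Lemma 2.**

*(a) For every $K$ there is $c(K)>0$ such that $v_i\ge c(K)$ whenever $i$ lies in a connected supercritical subgraph with at most $K$ nodes.*

*(b) There is $c_0>0$ such that every node of degree above $D$, and each of its neighbors, has infection probability at least $c_0$.*

*(c) Let $0<c\le c_0$ and $I=\{i:v_i\ge c\}$. At most $(D+1)^t(|U|+|I|)$ nodes are within $t$ hops of a set $U$.*

*Proof.* Part (a) follows from Lemma 1, because there are finitely many such subgraphs up to isomorphism. Part (b) is the case of the star $K_{1,D+1}$, which has $\lambda_1=\sqrt{D+1}$. For (c), grow $U\cup I$ by one hop at a time. By (b), only nodes of degree at most $D$ contribute new neighbors. ∎

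For $\tau\le1/2$, infection decays along paths. Define
$$\sigma_t=\frac{6}{(t+2)(t+3)},\qquad\text{so that}\qquad \sigma_0=1,\quad\sum_{t\ge1}\sigma_t=2 .$$

**Lemma 3.** *Let $\tau\le1/2$, and let $y_1,\dots,y_n$ be a path of nodes of degree at most two in a tree.*

*(a) We have $\sum_t v_{y_t}\le4$.*

*(b) Suppose that $n\ge2$ and that $y_1$ has a neighbor outside the path with infection probability $z$. Then $v_{y_1}\le p_1+\sigma_n$, where $p$ is the largest solution on the isolated $n$-node path with outside input $z$ at its first node.*

*Proof.* For $t\ge1$ and $M=(t+2)(t+3)$,
$$(1-\sigma_t)(\sigma_{t-1}+\sigma_{t+1})=2\sigma_t\frac{(M-6)(M+1)}{M(M-2)}\le2\sigma_t .$$
Hence $f(\sigma_{t-1}+\sigma_{t+1})\le\sigma_t$. Each outside neighbor supplies at most $\sigma_0=1$. By subadditivity and Lemma 1, $v_{y_t}\le\sigma_t+\sigma_{n+1-t}$, which gives (a). In the same way, $v_{y_t}\le p_t+\sigma_{n+1-t}$, which gives (b). ∎

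### B. Existence of Nash Equilibria and the PoS for $\tau>1/2$

The star and the complete graph were analyzed in [1] for high $\tau$. We need a version that holds at every fixed rate.

**Theorem 1.** *For every $\tau>0$, all large $N$ and all weights, there is a Nash Equilibrium with $J\le\alpha N+2\gamma N^2+N$. Hence*
$$\text{PoS}\le3+N/J^*.\tag{3}$$

*Proof.* Suppose first that $(\gamma-\alpha)N\le\kappa c_0$, and take the star whose center owns all links. The center cannot drop a link. A leaf that links to $k\ge1$ other leaves saves $k(\gamma-\alpha)\le\kappa c_0$ in link and hop costs. By (1) and Lemma 2(b), its infection probability rises by at least $\kappa c_0$. Thus the star is an equilibrium.

Otherwise, take $K_N$, with each player owning at most $N/2$ links. Dropping $k\ge1$ links raises a player's link and hop costs by $k(\gamma-\alpha)>k\kappa c_0/N$. The other nodes still form $K_{N-1}$, so their infection probabilities are at least $a=1-\frac1{\tau(N-2)}$. Since $f'(s)\le1/(\tau s^2)$, the player's own probability falls by at most
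$$f(N-1)-f\big((N-1-k)a\big)=O(k/N^2).$$
Thus $K_N$ is an equilibrium.

Both networks satisfy the cost bound, the second because $\alpha<\gamma$. Now (2) gives (3). ∎

**Corollary 1.** *If $\tau>1/2$, then $\text{PoS}=O(1)$ for all weights.*

*Proof.* Choose $K$ with $2(K-1)/K>\lambda$. Every tree on $K$ nodes is supercritical, since $\lambda_1$ is at least the average degree. Each node of a connected network lies in such a tree. Therefore $J^*\ge c(K)N$, and (3) applies. ∎

### C. Nash Equilibria, optimal social cost and lower bounds for $\tau\le1/2$

In this subsection,
$$\gamma=\frac1{N\ln N},\qquad0\le\alpha\le\frac\gamma2 .\tag{4}$$

**Theorem 2.** *For the weights (4), every Nash Equilibrium has $J=\Omega(N)$.*

*Proof.* Let $\Delta\ge2$ be the maximum degree. If $\Delta\ge N/2$, Lemma 2(b) gives $J\ge c_0N/2$. Assume $\Delta<N/2$, and put
$$X_i=\sum_{j\ne i}(h(i,j)-1),\qquad r=\frac{\ln(N/2)}{\ln\Delta}.$$
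At most $\Delta^{\lfloor r\rfloor}\le N/2$ nodes are within $\lfloor r\rfloor-1$ hops of $i$. Also, at least $N/2-1$ nodes are two or more hops from $i$. Hence, for every $i$,
$$X_i\ge\Big(\frac N2-1\Big)\max\{1,r-2\}\ge\frac{N\ln N}{7\ln\Delta}.\tag{5}$$

Let $i$ have degree $\Delta$. By adding links to all its non-neighbors, it would pay at most $\alpha X_i$ and save $\gamma X_i$. Its infection probability would rise by at most $1-v_i$. In an equilibrium, therefore,
$$1-v_i\ge\frac{\gamma X_i}2\ge\frac1{14\ln\Delta}.$$
On the other hand, if $\Delta>D$, then Lemma 2(b) gives
$$1-v_i=\frac1{1+\tau(Av)_i}\le\frac1{\tau c_0\Delta}.$$
Thus $\Delta\le D$ or $\tau c_0\Delta\le14\ln\Delta$. In either case $\Delta=O(1)$, and (5) yields $J\ge\gamma\sum_iX_i=\Omega(N)$. ∎

We next construct cheaper networks. Replace each link of the infinite rooted binary tree by a path of length $\ell$. Let $B_\ell(n)$ be the tree formed by the first $n$ nodes in breadth-first order. Its diameter is $O(\ell\ln 2n)$.

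**Theorem 3.** *For the weights (4), $J^*=O(N/\sqrt{\ln N})$ if $\tau\le1/2$, and $J^*=O(N\ln\ln N/\ln N)$ if $\tau<\sqrt2/3$.*

*Proof.* Both constructions are trees, so their total link cost is below one.

For $\tau\le1/2$, join a center to the ends of $O(N/\sqrt{\ln N})$ paths, each with at most $\lceil\sqrt{\ln N}\rceil$ nodes. The hop cost is $O(N/\sqrt{\ln N})$. By Lemma 3(a), so is the total infection.

For $\tau<\sqrt2/3$, assign the value $x=2^{-t/2}+2^{-(\ell-t)/2}$ to position $t\in\{0,\dots,\ell\}$ on each subdivided link. Then $Ax\le\mu x$ on $B_\ell(n)$, where
$$\mu=3/\sqrt2+3\cdot2^{-(\ell-1)/2}.$$
Hence $\lambda_1(B_\ell(n))\le\mu$. Fix $\ell$ with $\tau\mu<1$.

Join a center to the roots of $k=O(N/\ln^2N)$ such trees, each with at most $\lceil\ln^2N\rceil$ nodes. The diameter is $O(\ln\ln N)$, which gives the claimed hop cost. Let $u$ be the restriction of $v$ to the forest $F$ left by removing the center. Since $f(s)\le\tau s$, we have $u\le\tau(A_Fu+\mathbf 1_{\rm roots})$. Therefore
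$$\|u\|_1\le\sqrt N\,\|u\|_2\le\frac{\tau\sqrt{Nk}}{1-\tau\mu}=O(N/\ln N).\qquad∎$$

Theorems 2 and 3 give our lower bounds on the PoS. To match them, we need equilibria that are better than the star when $\gamma$ is smaller than in (4).

These equilibria will be trees $T$ in which each link has one owner. If $i$ owns $ij$, let $T_j$ be the component of $T-ij$ that contains $j$. A deviation by $i$ with finite cost must include a link into each $T_j$. Hence *no such deviation reduces link expenses*, and none saves more than $\gamma N\operatorname{diam}(T)$ in hop costs.

### D. Nash Equilibria for $\tau_H<\tau\le1/2$

Here $D=4$. Let $Y_s$ be a path on $2s+1$ nodes with a leaf attached to its middle node. It is known that $\lambda_1(Y_s)\to\sqrt{2+\sqrt5}=1/\tau_H$ as $s\to\infty$ [6]. Fix $s\ge1$ such that $Y_s$ is supercritical.

By Lemma 2(a), there is $c_1\in(0,c_0]$ such that $v_i\ge c_1$ whenever $i$ lies in a copy of $Y_s$, or is within $s+1$ hops of a node of degree at least five.

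**Theorem 4.** *Let $\tau_H<\tau\le1/2$. There are $\ell_0,c_2>0$ such that, for $2\le k\le N/\ell_0$, some $N$-node tree $T$ has diameter $O((N/k)\ln N)$, has $\sum_iv_i\le10k$, and is a Nash Equilibrium whenever $\gamma N\operatorname{diam}(T)\le c_2$.*

*Proof.* Put
$$\eta=c_1/2,\qquad\theta=f(f(f(\eta))),\qquad\delta=\kappa^2\theta/2.$$
Choose $n\ge2$ with $\sigma_n\le\delta$, and let $\ell_0=4n+7$.

Call the nodes of $B_1(k)$ *hubs*. Attach five leaves to each hub, and use the other $N-6k$ nodes to subdivide the links of $B_1(k)$ as evenly as possible. Each resulting *corridor* has length at least $4n$. Hubs own the links to their leaves. Each corridor link is owned by its end nearer to a hub, with ties broken arbitrarily. The diameter is as claimed, and Lemma 3(a) bounds the total infection.

Suppose that $i$ changes the graph and keeps it connected. Since $T$ is a tree, there is a new link $iu$. We show that $v_i$ rises by at least $c_2=\min\{\eta,\kappa f(\eta),\kappa\delta\}$, which proves the theorem.

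**Case $v_i<\eta$.** Then $i$ is more than $s+1$ hops from every hub, and it owns at most one link. If it drops a link $ij$, choose the new link with $u\in T_j$.

If $u$ is within $s$ hops of a hub, then $i$ is now within $s+1$ hops of that hub. Otherwise, the new graph contains a copy of $Y_s$ centered at $u$. One long arm continues from $u$ away from $i$. The other uses the link $ui$ and continues from $i$ away from $u$. The leaf is the predecessor of $u$ on the old path from $i$. In both cases, the new infection probability of $i$ is at least $c_1=2\eta$.

**Case $v_i\ge\eta$.** If no link is dropped, $i$ gains a neighbor whose infection probability is at least $f(\eta)$. Degrees in $T$ are at most eight, so (1) gives a rise of at least $\kappa f(\eta)$.

Otherwise, retain just one of $i$'s links into each $T_j$; this can only lower the new probabilities. At least one corridor link $ij$ has been replaced by a link $iu$ with $u\in T_j\setminus\{j\}$. Consider any such replacement, and put $z=v_i$. The corridor continues for at least $2n$ hops beyond $j$, so Lemma 3(b) gives $v_j\le p_1+\delta$.

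Whether $u$ is a corridor node, a hub or a leaf, it starts an $n$-node path in $T_j$ whose first or second node has a neighbor in $T_j$ off that path. Let $w$ be the largest solution on $T_j$ with outside input $z$ at $u$. By Lemma 1, $w\ge p$ along the path. At the extra neighbor, which is within two hops of $u$, we have $w\ge\theta$. At most two applications of (1) give
$$w_u\ge p_1+\kappa^2\theta\ge v_j+\delta .$$

Replace $v$ by the corresponding $w$ on each rewired component. The resulting vector satisfies the new metastable equations at every node except $i$, where the sum over neighbors has increased by at least $\delta$. By Lemma 1, the new metastable vector dominates it. By (1), $v_i$ rises by at least $\kappa\delta$. ∎

### E. Virus-free Nash Equilibria for small $\tau$

For small $\tau$, a shortcut between two long paths causes no outbreak. We therefore build a tree that is extremely close to the epidemic threshold *everywhere*. In this subsection, $\lambda$ is sufficiently large and $m=\lambda^2$, which need not be an integer. Estimates in terms of $\lambda$ have absolute constants.

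We attach two kinds of *legs* to a hub. A leaf has weight $1$. A *$d$-broom*, for an integer $0\le d\le m/3$, consists of a *handle* adjacent to the hub, a *head* adjacent to the handle, and $d$ leaves adjacent to the head. Its weight is
$$w(d)=1+\frac1{m-1-d}.$$

**Lemma 4.** *For each $W\in[m-4,m]$ there are two collections of legs whose total weights lie in $[W-\lambda^{-60},W]$ and whose numbers of nodes differ by exactly one. Both have $O(\lambda^4)$ nodes.*

*Proof.* On $[0,m/3]$, the 30th derivative of $w$ is positive and of order $\lambda^{-62}$. For positive integers $h_1,\dots,h_{30}\le m/90$, integrating it gives
$$\sum_{S\subseteq\{1,\dots,30\}}(-1)^{|S|}\,w\Big(\sum_{a\in S}h_a\Big)=\Theta(h_1\cdots h_{30}\,\lambda^{-62}).\tag{6}$$
An *exchange* replaces the $2^{29}$ brooms that occur with a minus sign in (6) by those that occur with a plus sign. It raises the weight by (6). It preserves the number of nodes, because the size $d+2$ of a broom is affine in $d$.

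Choosing each $h_a$ from $\{1,\lfloor\lambda\rfloor,\lfloor m/90\rfloor\}$, we obtain exchanges with gains
$$\delta_j=\Theta(\lambda^{-2-j}),\qquad j=0,\dots,60.$$

Start with the brooms needed to perform each of these exchanges $\lceil\lambda^{3/2}\rceil$ times, together with one spare $0$-broom. Add leaves until the weight lies in $(W-1.1,W-0.1]$. This takes $m-O(\lambda^{3/2})$ leaves. Replace these leaves, one at a time, by $\lfloor m/3\rfloor$-brooms. Each replacement adds between $1.4/m$ and $2/m$, so we can stop at a weight in $(W-3/m,W-1/m]$.

Form a second collection by turning the spare broom into a $1$-broom. This adds one node and less than $1/m$ in weight.

In either collection, for $j=0,\dots,60$ in turn, perform exchange $j$ as often as possible without exceeding $W$. Each stage needs $O(\lambda)$ exchanges, which are available, and leaves a gap below $\delta_j$. Finally, $\delta_{60}\le\lambda^{-60}$. There are at most $m$ legs, each with $O(m)$ nodes. ∎

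**The tree.** Let $R=\lceil\lambda^{32}\rceil$. Call the nodes of $B_R(n)$ hubs, and replace each of its links by a corridor of length eight. Define $\omega>0$ by $2\cosh\omega=\lambda$, and let
$$g_t=\frac{\cosh((4-t)\omega)}{\cosh4\omega},\qquad0\le t\le8 .$$
Then $g_0=g_8=1$ and $g_{t-1}+g_{t+1}=\lambda g_t$. To each hub with $q\in\{1,2,3\}$ corridors, attach a collection from Lemma 4 for $W=m-q\lambda g_1$. This value is admissible because $\lambda g_1=1+g_2\le4/3$.

Take the largest $n$ for which the smaller collections give at most $N$ nodes. The shortfall is bounded in terms of $\tau$, while the number of hubs with $q=2$ tends to infinity with $N$. Using the larger collection at the required number of these hubs gives a tree $T$ with exactly $N$ nodes and diameter $O(\ln N)$.

Define a positive vector $\psi$ on $T$ as follows:

| Node | Value of $\psi$ |
|---|---|
| hub | $1$ |
| position $t$ of a corridor | $g_t$ |
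| handle of a $d$-broom | $\tau w(d)$ |
| head of a $d$-broom | $1/(m-1-d)$ |
| any leaf | $\tau$ times the value at its neighbor |

Each link is owned by its end with the larger value of $\psi$. Thus ownership points away from the hubs, into the legs and toward the corridor midpoints.

By substitution, $\varepsilon_a=\psi_a(\lambda\psi-A\psi)_a$ vanishes except at hubs, where $0\le\varepsilon_a\le\lambda^{-60}$. Hence $\lambda_1(T)\le\lambda$, and $T$ is virus-free. On the legs $\psi\ge\tau^3$, whereas $g_4=2/(\lambda^4-4\lambda^2+2)$. Consequently,
$$\tau^4\le g_4\le\psi_a\le1\qquad\text{for all }a.\tag{7}$$

Let $P(i,u)$ be the first five links of the path from $i$ to $u$, or the whole path if it is shorter. Define
$$\rho(i,u)=\psi_u^2\sum_{ab\in P(i,u)}\frac1{\psi_a\psi_b}.$$
Informally, $\rho(i,u)$ measures how strongly $u$ would return infection to $i$. If $i$ owns $ij$, call $u\in T_j$ *equivalent* to $j$ when an automorphism of $T_j$ maps $j$ to $u$.

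**Lemma 5.** *Suppose that $i$ is not a handle and owns $ij$. If $u\in T_j$ is not equivalent to $j$, then $\rho(i,u)\ge\rho(i,j)+\tau^3$.*

*Proof.* If $j$ is a leaf, there is no such $u$. If $j$ is a handle, then $T_j=K_{1,d+1}$, so $u$ is the head and $d\ge1$. In this case
$$\rho(i,u)-\rho(i,j)=\frac{\lambda-\tau(m-d)}{m-1-d}=\frac{\tau d}{m-1-d}\ge\tau^3.$$

Otherwise, $i$ and $j$ occupy positions $t-1$ and $t\le4$ of a corridor. Put $\xi_t=g_t/g_{t-1}$, so that $\rho(i,j)=\xi_t$. The recurrence for $g$ and the log-convexity of $\cosh$ give
$$\tau\le\xi_1\le\xi_2\le\xi_3\le\xi_4=2\tau.$$
If $u$ is at position $t'\in(t,4]$ of this corridor, the last two links of the path give
$$\rho(i,u)\ge\xi_{t'}+\xi_{t'}^2\xi_{t'-1}\ge\xi_t+\tau^3.$$
For every other $u$, both links at the midpoint of the corridor belong to $P(i,u)$. By (7),
$$\rho(i,u)\ge g_4^2\cdot\frac2{g_3g_4}=4\tau\ge\xi_t+\tau^3.\qquad∎$$

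**Theorem 5.** *There is $\tau_0>0$ with the following property. For each $\tau<\tau_0$ there is $c_3>0$ such that, for all large $N$, the virus-free tree $T$ is a Nash Equilibrium for all $\alpha\ge0$ and all $\gamma\le c_3/(N\ln N)$.*

*Proof.* Neither link expenses nor infection can decrease, so a profitable deviation must reduce the player's sum of hopcounts. Let $i$ make such a deviation, producing a graph $G$. We will find a connected supercritical subgraph of $G$ that contains $i$ and whose size is bounded in terms of $\tau$.

Let $T'$, with adjacency matrix $A'$, differ from $T$ only in links at $i$. For a vector $\phi$, put $x_a=\psi_a\phi_a$ and
$$E(\phi)=\sum_{ab\in T}\psi_a\psi_b(\phi_a-\phi_b)^2+x^{\mathsf T}(A-A')x .$$
Expanding the squares gives
$$\lambda\|x\|_2^2-x^{\mathsf T}A'x=E(\phi)+\sum_a\varepsilon_a\phi_a^2.\tag{8}$$
We first choose $T'\subseteq G$ and $\phi$ with $E(\phi)\le-\tau^{11}$. There are three cases.

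**(a) Node $i$ is not a handle, and it links to a node of some $T_j$ that is not equivalent to $j$.** Retain that link, and one link into every other component $T_j$. Denote the retained links by $iu_j$. After relabeling by automorphisms, each $u_j$ is either $j$ or not equivalent to $j$. Let $T'$ be $T$ with each owned link $ij$ replaced by $iu_j$.

Set $\phi=1$ outside these components. For $z\in T_j$, set
$$\phi_z=\psi_i\psi_{u_j}\sum\frac1{\psi_a\psi_b},$$
where the sum is over the links $ab\in P(i,u_j)$ that lie on the path from $i$ to $z$.

The link $ij$ and its removal together contribute $\psi_i\psi_j+\psi_i\psi_j\phi_j^2$ to $E$. The first term equals $\psi_i^2\rho(i,j)$. The second term and the contributions of the links inside $T_j$ add up to $\psi_i^2\rho(i,u_j)$. The link $iu_j$ contributes $-2\psi_i^2\rho(i,u_j)$. By Lemma 5 and (7),
$$E(\phi)=\psi_i^2\sum_j\big(\rho(i,j)-\rho(i,u_j)\big)\le-\tau^{11}.$$

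**(b) Node $i$ is a handle and drops the link to its head $j$.** It must link to a leaf $u_1$ of that head, so $d\ge1$. This change alone would alter its sum of hopcounts into the broom from $1+2d$ to $3d$, which is no reduction. Hence there is a second new link $iu_2$. Take $T'=T-ij+iu_1+iu_2$.

Set $\phi=0$ on $T_j$ and $\phi=1$ elsewhere. Then increase $\phi_u$ by $\tau\psi_i/\psi_u$ at the two non-adjacent nodes $u=u_1,u_2$.

The link $ij$ contributes $\psi_i\psi_j=\psi_i^2\lambda/(m-d)\le\frac32\tau\psi_i^2$. For each of the two nodes $u$, the links of $T$ at $u$ contribute at most $\tau\psi_i^2$, because $A\psi\le\lambda\psi$. The new link $iu$ contributes at most $-2\tau\psi_i^2$. Since $\psi_i\ge\tau$,
$$E(\phi)\le-\tfrac12\tau\psi_i^2\le-\tau^{11}.$$

**(c) Neither (a) nor (b) applies.** After relabeling by automorphisms, $G$ contains $T$. Since the sum of hopcounts has decreased, $G$ also contains a new link $iu$. For $T'=T+iu$ and $\phi=1$, we get $E(\phi)=-2\psi_i\psi_u\le-2\tau^8$.

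It remains to localize $\phi$. In all three cases, $0\le\phi\le5\lambda^8$. Let $Z$ consist of $i$ and the chosen targets, omitting in (a) the targets inside the legs of $i$. Then $|Z|\le4$. Every added or removed link, and every link of $T$ across which $\phi$ varies, has both ends within five hops of $Z$ in $T$.

Let $\chi$ equal $1$ within $R$ hops of $Z$ in $T$, decrease linearly with the distance to $0$ at $2R$ hops, and vanish beyond. Hubs with three corridors are at least $8R$ hops apart. Hence only $K=O(R\lambda^4)$ nodes, and at most as many links of $T$, lie within $2R$ hops of $Z$.

Multiplying $\phi$ by $\chi$ changes $E$ only on links where $\phi$ is constant, and each such link then contributes $O(\lambda^{16}/R^2)$. For $\chi\phi$, the right side of (8) is therefore at most
$$-\lambda^{-11}+O\big(R\lambda^{20}(R^{-2}+\lambda^{-60})\big)=-\lambda^{-11}+O(\lambda^{-12})<0 .$$

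Thus the subgraph of $T'$ induced by the support of $\chi\phi$ is supercritical. Its components that avoid $i$ are subgraphs of $T$, so they are not supercritical. The component containing $i$ must be.

By Lemma 2(a), the deviation raises $v_i$ from zero to at least $c(K)$. It saves only $O(\gamma N\ln N)$, which is less than $c(K)$ for a suitable $c_3$. ∎

### F. Optimal social cost and the worst-case PoS

To compare these equilibria with the optimum, we need two lower bounds on $J^*$.

**Lemma 6.**

*(a) For every $\tau$, $J^*=\Omega\big(\min\{N/\sqrt{\ln N},\ \gamma N^2\ln\ln N\}\big)$.*

*(b) If $\tau_H<\tau\le1/2$ and $\gamma\ge N^{-3}$, then $J^*=\Omega(\sqrt{\gamma N^3})$.*

*Proof.* Consider any connected network.

(a) Let $I=\{i:v_i\ge c_0\}$. If $|I|\ge N/\sqrt{\ln N}$, the infection cost suffices. Otherwise, by Lemma 2(c), fewer than $N/2$ nodes are within $\lfloor\ln\ln N/(4\ln(D+2))\rfloor$ hops of any given node. Then the hop cost suffices.

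(b) Take $s$ and $c_1$ from Section III-D. Put $I=\{i:v_i\ge c_1\}$ and $M=1+|I|$. In a breadth-first tree rooted at $i$, let $F$ be the subtree formed by $i$ and all nodes that have a descendant $s$ levels below them.

If a node of depth at least $s$ has two or more children in $F$, then each of these children lies in a copy of $Y_s$, and hence in $I$. From each leaf of $F$, walk upward until reaching $i$ or a node that has a sibling in $F$. Different leaves give different nodes, each of which is in $I$ or has depth at most $s$. By Lemma 2(c), $F$ therefore has $O(M)$ leaves, and so $O(M)$ nodes on each level.

Every node of depth at most $t$ is within $s$ hops of a node of $F$ of depth at most $t$. By Lemma 2(c) again, only $O((t+1)M)$ nodes are within $t$ hops of $i$. Together with $\sum_jh(i,j)\ge N-1$, this gives $\sum_jh(i,j)=\Omega(N^2/M)$. Hence
$$J=\Omega\Big(|I|+\frac{\gamma N^3}{1+|I|}\Big)=\Omega(\sqrt{\gamma N^3}),$$
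where $\gamma N^3\ge1$ is used if $I$ is empty. ∎

We can now collect the results. Let $\overline{\text{PoS}}$ be the supremum of the PoS over $\alpha\ge0$ and $\gamma\ge N^{-3}$. The restriction excludes only weights at which the total hop cost of every connected network is below one.

**Theorem 6.** *For fixed $\tau$ and $N\to\infty$ in the VSPC game:*

1. *if $\tau>1/2$, then $\overline{\text{PoS}}=\Theta(1)$;*
2. *if $\tau_H<\tau\le1/2$, then $\overline{\text{PoS}}=\Theta(\sqrt{\ln N})$;*
3. *if $\sqrt2/3\le\tau\le\tau_H$, then $\overline{\text{PoS}}=\Omega(\sqrt{\ln N})$;*
4. *if $\tau<\sqrt2/3$, then $\overline{\text{PoS}}=\Omega(\ln N/\ln\ln N)$, and if also $\tau<\tau_0$, then $\overline{\text{PoS}}=\Theta(\ln N/\ln\ln N)$.*

*The upper bounds in 1) and 4) hold for all $\gamma>0$.*

*Proof.* Part 1) is Corollary 1. The lower bounds in the other parts follow from Theorems 2 and 3.

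For the upper bound in 2), fix a sufficiently small constant $\epsilon>0$. If $\gamma N\ln N>\epsilon$, then Lemma 6(b) gives $J^*=\Omega(N/\sqrt{\ln N})$, and (3) applies. Otherwise, take $k=\lceil\sqrt{\gamma N^3\ln N}\,\rceil$ in Theorem 4. Then $2\le k\le N/\ell_0$, and $\gamma N\operatorname{diam}(T)=O(\sqrt\epsilon)$ is at most $c_2$. The tree is an equilibrium of cost at most $\alpha N+O(\sqrt{\gamma N^3\ln N})$. Now use (2) and Lemma 6(b).

For the upper bound in 4), suppose first that $\gamma N\ln N>c_3$. Lemma 6(a) gives $J^*=\Omega(N\ln\ln N/\ln N)$, and (3) applies. Otherwise, Theorem 5 gives an equilibrium of cost at most $\alpha N+O(\gamma N^2\ln N)$. By (2) and Lemma 6(a), $J^*=\Omega(\alpha N+\gamma N^2\ln\ln N)$. ∎

## IV. Related work

The closest work is [1], which introduced the VSPC game, and its precursor without hopcounts [2]. To the best of our knowledge, no unbounded PoS was known for this game. The underlying model is due to Fabrikant *et al.* [3]. Its Price of Anarchy is at most $2^{O(\sqrt{\log N})}$ [7], and Alimi *et al.* [8] recently proved a lower bound of $\Omega(\sqrt{\log N/\log\log N})$ for infinitely many $N$. Those results concern the worst equilibrium. The best equilibrium of that game is always within $4/3$ of the optimum, so our lower bounds are caused by the virus.

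Contagion has entered other formation games. Chen *et al.* [9] obtained a constant PoS in a regime of their model of random attack and probabilistic spread. Friedrich *et al.* [10] obtained $\text{PoS}=1$ for social distancing on a complete host network. Closest in spirit, Blume *et al.* [11] showed that stable networks can lose most of the available welfare near a contagion threshold. Their model has bilateral links and cascading failures, and has no hopcount objective.

Several of our tools have classical origins. The constant $\sqrt{2+\sqrt5}$ comes from Hoffman [6], and graphs with $\lambda_1\le3/\sqrt2$ were studied by Woo and Neumaier [12]. Approaching a prescribed spectral radius with pendant structures goes back to Shearer [13]. Lemma 4 does so at bounded depth, which keeps $\psi$ on the legs above its value at the corridor midpoints, as Lemma 5 requires. Identity (8) is the ground-state representation, and combining it with cutoff functions is standard in criticality theory [14].

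## V. Conclusion

We have studied the best Nash Equilibria of the VSPC game in large networks at a fixed infection rate. Their cost is within a constant factor of the optimum for all weights exactly when $\tau>1/2$. At lower rates, with cheap links and a suitable hopcount weight, recommending an equilibrium is not enough, because every equilibrium is inefficient.

The worst loss is of order $\sqrt{\ln N}$ for $\tau_H<\tau\le1/2$ and $\gamma\ge N^{-3}$, and of order $\ln N/\ln\ln N$ for $\tau<\tau_0$. The value of $\tau_0$ supplied by our proof is very small and has not been optimized. We have not proved matching upper bounds for $\tau_0\le\tau\le\tau_H$, nor for $\gamma<N^{-3}$ when $\tau_H<\tau\le1/2$. In particular, it remains open whether the order of the worst-case PoS changes at $\tau=\sqrt2/3$, as our lower bounds suggest.

## References

[1] S. Trajanovski, F. A. Kuipers, Y. Hayel, E. Altman, and P. Van Mieghem, "Designing virus-resistant, high-performance networks: a game-formation approach," arXiv:1708.05908, 2017.

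[2] S. Trajanovski, F. A. Kuipers, Y. Hayel, E. Altman, and P. Van Mieghem, "Designing virus-resistant networks: a game-formation approach," in *IEEE CDC*, 2015, pp. 294–299.

[3] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker, "On a network creation game," in *PODC*, 2003, pp. 347–351.

[4] P. Van Mieghem, J. Omić, and R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Netw.*, vol. 17, no. 1, pp. 1–14, 2009.

[5] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, pp. 221–236, 1976.

[6] A. J. Hoffman, "On limit points of spectral radii of non-negative symmetric integral matrices," in *Graph Theory and Applications*, Lecture Notes in Math., vol. 303. Springer, 1972, pp. 165–172.

[7] E. D. Demaine, M. Hajiaghayi, H. Mahini, and M. Zadimoghaddam, "The price of anarchy in network creation games," *ACM Trans. Algorithms*, vol. 8, no. 2, 2012.

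[8] M. Alimi, D. Bilò, H. Gawendowicz, and P. Lenzner, "The price of anarchy of the sum network creation game is not constant," arXiv:2612.27395, 2026.

[9] Y. Chen, S. Jabbari, M. Kearns, S. Khanna, and J. Morgenstern, "Network formation under random attack and probabilistic spread," arXiv:1906.00241, 2019.

[10] T. Friedrich, H. Gawendowicz, P. Lenzner, and A. Melnichenko, "Social distancing network creation," arXiv:2204.10423, 2022.

[11] L. Blume, D. Easley, J. Kleinberg, R. Kleinberg, and É. Tardos, "Network formation in the presence of contagious risk," in *ACM EC*, 2011.

[12] R. Woo and A. Neumaier, "On graphs whose spectral radius is bounded by $\frac32\sqrt2$," *Graphs Combin.*, vol. 23, pp. 713–726, 2007.

[13] J. B. Shearer, "On the distribution of the maximum eigenvalue of graphs," *Linear Algebra Appl.*, vol. 114/115, pp. 17–20, 1989.

[14] M. Keller, Y. Pinchover, and F. Pogorzelski, "Criticality theory for Schrödinger operators on graphs," *J. Spectr. Theory*, vol. 10, pp. 73–114, 2020.
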